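# Multilinear Competitive Gradient Descent: Existence and Complexity of the Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitive gradient descent moves two players to the Nash equilibrium of a regularized bilinear approximation of their game. Its direct extension to $n$ players uses a multilinear approximation. That extension has been set aside in favor of a polymatrix one because deciding the solvability of multilinear equations is NP-hard. In this work we ask how often the multilinear update fails to exist, and show that it almost never does. For any number of players and any dimensions, we count the complex equilibria of a generic local game. The count is an explicit sum of block derangement numbers, and it is always odd. Thus a real equilibrium exists even though the strategy spaces are unbounded. If an arbitrarily small backward error is allowed, every local game has an equilibrium, so finding one is not NP-hard unless NP = coNP. We prove that this problem is PPA-complete for three or more players, even when the pairwise interactions are weak. Generic existence can fail for approximations that lie between the polymatrix and the multilinear one.

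## 1 Introduction

**Competitive gradient descent (CGD)** was introduced by Schäfer and Anandkumar [1] for two-player optimization. Each update is the Nash equilibrium of a *local game*, in which the losses are replaced by bilinear approximations and long steps are penalized quadratically. Its appeal is that the step size need not shrink as the interaction between the players grows.

**Local games with more than two players.** The same principle leads to a multilinear local game for $n$ players. Ma, Letcher, Schäfer, Shi and Anandkumar [2] write this game down and argue against it, since solvability of multilinear systems is NP-hard [3]. Their polymatrix competitive gradient descent (PCGD) keeps only the pairwise terms. Its update solves a linear system, so it exists for all but finitely many step sizes. They note that games with strong higher-order interactions may still need the full approximation.

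**Does the multilinear update exist?** NP-hardness does not say whether local games without an equilibrium are common or exceptional. Nor does it say how hard the update is to compute when the derivatives are known only to finite precision. For three players the equilibrium conditions are real quadratic equations, so one might expect an open set of games with no solution. We show that there is no such set.

**Counting and computing equilibria.** On compact convex strategy sets, equilibria exist by Rosen's theorem [4], and generic finite games have an odd number of them [5]. Neither result applies to unbounded steps. The closest count to ours is due to McKelvey and McLennan [6]; see also [7, 8]. It shows that the *unregularized* equations have a block derangement number of complex solutions, which can be even or zero. Friedland and Ottaviani [9] count singular vector tuples of tensors, a projective analogue of our equations. For three scalar players these two counts are 2 and 6, while ours is 5.

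Approximate equilibria of finite games are complete for the class PPAD [10, 11]. Recent hardness results for multilinear min-max problems on compact sets also concern PPAD [12, 13]. The class PPA contains PPAD and is believed to be larger. Its best-known complete problem is consensus halving [14, 15]. We are not aware of an earlier count or complexity classification for the regularized, unconstrained game.

**Our contributions.** We determine when the multilinear update exists and how hard it is to find.

- On the algebraic side, we give the exact number of complex equilibria of a generic local game. We show that it is odd and that all these equilibria can be real. The generic existence guarantee of CGD and PCGD therefore extends to the full multilinear approximation.
- On the computational side, we prove that finding an update with prescribed backward error is PPA-complete for every $n\ge3$. Unless PPAD = PPA, it is strictly harder than approximating a Nash equilibrium of a finite game.
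- We also show that generic existence is lost for four players if one keeps interactions of pairs and triples but drops the four-way term.

## 2 The Multilinear Local Game

**Setting and notation.** There are $n\ge2$ players. Player $i$ controls $\theta^i\in\mathbb R^{d_i}$ and minimizes a smooth loss $L^i(\theta^1,\dots,\theta^n)$. We write $\mathbf d=(d_1,\dots,d_n)$ and $d=\sum_i d_i$. As in [2], $\xi$ is the simultaneous gradient, $H=\nabla\xi$ is the game Hessian, $S$ is its symmetric part, and $H_o$ is its block-off-diagonal part.

The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the largest absolute row sum of a matrix. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|_2$.

**The multilinear approximation.** Let $x_i\in\mathbb R^{d_i}$ be the step of player $i$. For a set $J$ of players, let $\nabla_JL^i$ be the mixed derivative at the current iterate, taken once in each player of $J$. With step size $\eta>0$, the local game is

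$$
\min_{x_i\in\mathbb R^{d_i}}\ \sum_{J\subseteq\{1,\dots,n\}}\nabla_JL^i\big[(x_j)_{j\in J}\big]+\frac1{2\eta}|x_i|^2,\qquad i=1,\dots,n .
$$

Multiplying by $\eta$ and dropping the terms that do not involve $x_i$ gives

$$
\min_{x_i\in\mathbb R^{d_i}}\ \tfrac12|x_i|^2-\langle x_i,p_i(x)\rangle,\qquad p_i(x)=P_i\bigotimes_{j\ne i}X_j,\qquad X_j=(1,x_j). \tag{1}
$$

The matrix $P_i$ collects the tensors $-\eta\nabla_JL^i$ with $i\in J$. Thus $p_i$ is independent of $x_i$ and affine in each other $x_j$. We identify the game with $p=(p_1,\dots,p_n)$.

Every such $p$ occurs: take $L^i(\theta)=-\langle\theta^i,p_i(\theta)\rangle/\eta$ at $\theta=0$. For these losses $H=H_o$. In general $p(0)=-\eta\xi$ and $\nabla p(0)=-\eta H_o$, and PCGD amounts to replacing $p$ by its affine part.

We first confirm that the objection raised in [2] applies to the regularized game.

**Proposition 1.** *The Nash equilibria of (1) are the real solutions of $x=p(x)$. For three players, deciding whether one exists is NP-hard.*

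*Proof.* The unique best response of player $i$ is $p_i(x)$. Given integers $a_1,\dots,a_m$, let the three players control $x\in\mathbb R^{m+1}$, $y\in\mathbb R^m$ and $(x',y')\in\mathbb R^{2m+1}$. Set

$$
p_1=x'+\Big(y_1y_1'-1,\dots,y_my_m'-1,\ \sum_k a_ky_k\Big),\qquad p_2=y',\qquad p_3=(x,y).
$$

An equilibrium exists exactly when some $y\in\{\pm1\}^m$ satisfies $\sum_ka_ky_k=0$. This is the partition problem. ∎

**Why not use a fixed point theorem?** For fixed losses and small $\eta$, the map $p$ is a contraction of the unit ball, and iterating it finds an equilibrium. This requires adapting $\eta$ to the interactions, which CGD is meant to avoid. For general $\eta$ there need not be an invariant ball. Restricting the steps to a large box makes Brouwer's theorem applicable, but the resulting fixed point may lie on the boundary however large the box is. The idea behind Theorem 5 below is that such boundary solutions can be arranged in pairs.

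## 3 Theoretical Results

All remaining proofs are in Appendix A. We write $[\lambda^{\mathbf d}]$ for the coefficient of $\lambda_1^{d_1}\cdots\lambda_n^{d_n}$, and $e_i$ for a coordinate vector.

**Definition 2 (Block derangements).** For $\mathbf d\in\mathbb Z_{\ge0}^n$, let

$$
E(\mathbf d)=[\lambda^{\mathbf d}]\prod_{j=1}^n\Big(\sum_{i\ne j}\lambda_i\Big)^{d_j}.
$$

If player $i$ holds $d_i$ distinct cards, then $E(\mathbf d)$ counts the ways to redeal them so that each player has as many cards as before and none of their own.

**Theorem 3.** *Let*

$$
N(\mathbf d)=E(\mathbf d)+\sum_{i=1}^n\sum_{r=1}^{d_i}E(\mathbf d-re_i). \tag{2}
$$

1. *For all $p$ outside a proper algebraic subset of the coefficient space, $x=p(x)$ has exactly $N(\mathbf d)$ complex solutions, all nondegenerate.*
2. *The number $N(\mathbf d)$ is odd. Hence almost every game (1) has an odd number of Nash equilibria, and in particular at least one.*
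3. *A nonempty open set of games has exactly $N(\mathbf d)$ Nash equilibria.*

The coefficients of $p$ are proportional to $\eta$, and a line that is not contained in an algebraic set meets it finitely often. So, **for almost all values of the derivatives, the multilinear update exists for all but finitely many step sizes.** For $n=2$, formula (2) gives $N=1$, in agreement with [1]. For more players uniqueness is lost. For example, $N(2,2,2)=25$ and $N(3,3,3)=149$.

The unsolvable games of Proposition 1 thus lie in a null set. This suggests measuring accuracy by backward error, as one does for linear systems [16].

**Definition 4 ($\varepsilon$-equilibrium).** A point $x$ is an *$\varepsilon$-equilibrium* of (1) if it is an exact Nash equilibrium of a game whose matrices satisfy $\|P_i'-P_i\|\le\varepsilon$ for all $i$. Equivalently,

$$
\|x_i-p_i(x)\|\le\varepsilon\prod_{j\ne i}\|X_j\|\qquad\text{for all }i. \tag{3}
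$$

For the equivalence, note that $\bigotimes_{j\ne i}X_j$ has norm $\prod_{j\ne i}\|X_j\|$. A residual of the size allowed by (3) can be absorbed by changing the column of $P_i$ that multiplies its largest entry.

In the computational problem, the input consists of $\varepsilon$ and all entries of the $P_i$, given as rationals in binary. Recall that PPA consists of the search problems that reduce to the following one: given a graph of maximum degree two whose neighbors are computable in polynomial time, and given one leaf, find another leaf [10].

**Theorem 5.** *Let $0<\varepsilon\le1$, and let $B\ge1$ be an integer with $\|P_i\|\le B$ for all $i$. Then (1) has an $\varepsilon$-equilibrium with $\|x\|\le B(6nB/\varepsilon)^{n-1}$. Finding an $\varepsilon$-equilibrium is in PPA.*

**Theorem 6.** *Fix $n\ge3$ and a rational $0<\gamma\le1$. Finding an $\varepsilon$-equilibrium of (1) is PPA-complete. It remains so when $\eta\|H_o\|_2=\gamma$ and both the coefficients and $1/\varepsilon$ are bounded by a polynomial in $d$.*

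By Theorem 5 the problem is total, so it is not NP-hard unless NP = coNP [17]. Theorem 6 nevertheless supports the choice made in [2]. For the polymatrix game the same task takes polynomial time, because $I+\eta H_o$ is invertible for one of any $d+1$ nearby step sizes. With $\gamma=1/8$ and the losses of Section 2, the hard instances even satisfy the restriction $\eta\|S\|_2<1/4$ of [2] at the current iterate. Their PCGD system has condition number at most $9/7$.

The hardness also persists under perturbation. Almost every game within $\varepsilon/2$ of a hard instance has an exact equilibrium, by Theorem 3. In any game $p'$ within this distance, a point with ordinary residual $\|x-p'(x)\|\le\varepsilon/2$ satisfies (3) for the hard instance.

## 4 Instantiation to Scalar Players

**The number of updates.** Let every $d_i$ equal one, and let $D_n$ be the number of derangements of $n$ objects. Then (2) becomes

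$$
N(1,\dots,1)=D_n+nD_{n-1}=2D_n-(-1)^n .
$$

This is the number of permutations of the players with at most one fixed point.

| Players | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Without regularization [6] | 1 | 2 | 9 | 44 | 265 |
| With regularization | 1 | 5 | 17 | 89 | 529 |

**Example 1.** Let three players share the loss $-\theta^1\theta^2\theta^3$. At the origin, the equilibrium conditions are $x_1=\eta x_2x_3$ and its two permutations. The solutions are $0$ and the four points $(\pm1,\pm1,\pm1)/\eta$ with an even number of minus signs. The count of five is attained at every step size.

**Between polymatrix and multilinear.** A tempting compromise is to keep the interactions of pairs and triples only. This makes every $p_i$ a polynomial of degree at most two. Generic existence holds at both ends of the hierarchy, but it fails here.

**Proposition 7.** *In the space of games (1) with four scalar players and $\deg p_i\le2$ for all $i$, a nonempty open set of games has no Nash equilibrium.*

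## 5 Conclusion

We have shown that the multilinear extension of CGD has an update for almost every local game, for a reason of parity. Computing this update is complete for PPA, the class that captures parity arguments.

Several questions remain. We do not know for which dimensions and orders of truncation generic existence holds. Our results concern a single step, so they do not say which equilibrium an iteration should select, or whether some selection converges faster than PCGD. It would also be useful to identify games with strong three-way interactions in which the update can be found in polynomial time.

## A Proofs of the theoretical results

### A.1 Counting the equilibria

We use the following form of a classical root count.

**Theorem 8 (Bernstein [18]).** *Consider $d$ polynomial equations in $d$ unknowns, of which $d_i$ have a prescribed support with convex hull $Q_i$. For coefficients outside a proper algebraic subset, the number of solutions in $(\mathbb C\setminus\{0\})^d$ is*

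$$
d_1!\cdots d_n!\;[\lambda^{\mathbf d}]\operatorname{Vol}(\lambda_1Q_1+\dots+\lambda_nQ_n).
$$

*Proof of Theorem 3.* **Step 1: reduction to a volume.** Consider the systems $C_ix_i=q_i(x)$, where $C_i$ is a $d_i\times d_i$ matrix and $q_i$ has the form of $p_i$. For invertible $C_i$ these are our systems with $p_i=C_i^{-1}q_i$. It therefore suffices to count solutions for generic $(C,q)$.

All constant terms are free. Fix the other coefficients. The constant terms that produce a degenerate solution form a null set, by Sard's theorem. So do those that produce a solution on a coordinate hyperplane. The set of bad coefficients is constructible and null, so it lies in a proper algebraic subset. Generically, Theorem 8 therefore counts all solutions, and all are nondegenerate.

Let $\Sigma_j\subset\mathbb R^d$ be the convex hull of $0$ and the coordinate vectors of player $j$. The equations of player $i$ have Newton polytope

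$$
Q_i=\operatorname{conv}\Big(\Sigma_i\cup\sum_{j\ne i}\Sigma_j\Big).
$$

**Step 2: the Minkowski sum.** Fix $\lambda\ge0$ and put $s_j=\sum_{i\ne j}\lambda_i$. For $a\in\mathbb R^d_{\ge0}$, let $t_j$ be the sum of its coordinates in block $j$. We claim that

$$
\sum_i\lambda_iQ_i=\{a\ge0:\ t_i\le s_i+\lambda_i,\ \ t_i+t_j\le s_i+s_j\ \text{ for all } i\ne j\}. \tag{4}
$$

For $w\in\mathbb R^d$, let $u_j=\max(0,\max_kw_{j,k})$. The support function of $Q_i$ at $w$ is $\max(u_i,\sum_{j\ne i}u_j)$. Hence the left side of (4) has support function

$$
h(w)=\langle s,u\rangle+\sum_i\lambda_i\Big(u_i-\sum_{j\ne i}u_j\Big)_+ .
$$

Taking $w$ to be the indicator of one block, or of two blocks, proves the inclusion "$\subseteq$".

Conversely, let $a$ belong to the right side, so that $\langle w,a\rangle\le\langle u,t\rangle$. If $t\le s$, this is at most $h(w)$. Otherwise $t_i=s_i+y$ for some $i$ and some $0<y\le\lambda_i$, and then $t_j\le s_j-y$ for all $j\ne i$. Thus

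$$
\langle u,t\rangle\le\langle s,u\rangle+y\Big(u_i-\sum_{j\ne i}u_j\Big)\le h(w),
$$

which proves (4).

**Step 3: the count.** The same case distinction splits (4) into $n+1$ disjoint pieces. Since $s_j\ge\lambda_i$ for $j\ne i$, adding their volumes gives

$$
d_1!\cdots d_n!\operatorname{Vol}\Big(\sum_i\lambda_iQ_i\Big)=\prod_js_j^{d_j}+\sum_i d_i\int_0^{\lambda_i}(s_i+y)^{d_i-1}\prod_{j\ne i}(s_j-y)^{d_j}\,dy .
$$

The first term contributes $E(\mathbf d)$ to the coefficient of $\lambda^{\mathbf d}$.

For the $i$-th integral, write $\prod_{j\ne i}s_j^{d_j}=\sum_mc_m\lambda_i^m$. Neither $c_m$ nor $s_i$ depends on $\lambda_i$, and $\prod_{j\ne i}(s_j-y)^{d_j}=\sum_mc_m(\lambda_i-y)^m$. Expand $(s_i+y)^{d_i-1}$ and use

$$
\int_0^{\lambda_i} y^l(\lambda_i-y)^m\,dy=\frac{l!\,m!}{(l+m+1)!}\,\lambda_i^{l+m+1}.
$$

The coefficient of $\lambda_i^{d_i}$ in the $i$-th term is then

$$
\sum_{m=0}^{d_i-1}d_i\binom{d_i-1}{m}\frac{(d_i-1-m)!\,m!}{d_i!}\,s_i^mc_m=\sum_{m=0}^{d_i-1}s_i^mc_m .
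$$

By Definition 2, the coefficient of $\prod_{j\ne i}\lambda_j^{d_j}$ in $s_i^mc_m$ is $E(\mathbf d-(d_i-m)e_i)$. This proves part 1.

**Step 4: parity.** MacMahon's generating function for block derangements, given in [7, Eq. (4)], can be written as

$$
\sum_{\mathbf d\ge0}E(\mathbf d)z^{\mathbf d}=\frac1{\prod_i(1+z_i)\,\big(1-\sum_i\frac{z_i}{1+z_i}\big)} .
$$

By (2),

$$
\sum_{\mathbf d\ge0}N(\mathbf d)z^{\mathbf d}=\frac{1+\sum_i\frac{z_i}{1-z_i}}{\prod_i(1+z_i)\,\big(1-\sum_i\frac{z_i}{1+z_i}\big)}\equiv\prod_i\frac1{1-z_i}\pmod 2 .
$$

Every coefficient on the right equals one, so $N(\mathbf d)$ is odd. Nonreal solutions of a real system come in conjugate pairs, which proves part 2.

**Step 5: making all solutions real.** We start from the product construction of [6]. Let $q_{i,k}=\prod_{j\ne i}\ell_{i,k,j}(X_j)$ for $1\le k\le d_i$. Choose the real linear forms in general position: among the $\ell_{\cdot,\cdot,j}$ and the coordinate forms on $\mathbb R^{d_j+1}$, any $d_j+1$ are independent. For $t>0$, consider the game with equilibrium conditions

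$$
t^kx_{i,k}=q_{i,k}(x). \tag{5}
$$

First set $t=0$. Assign each equation $(i,k)$ to a player $j\ne i$ so that player $j$ receives $d_j$ equations, and set the corresponding factors to zero. There are $E(\mathbf d)$ such assignments. By general position, each determines one real point, at which no other factor vanishes. Up to permuting and scaling rows, the Jacobian there is block diagonal with invertible blocks. These distinct solutions therefore persist for small $t$ and stay bounded.

Next fix $i$ and $1\le r\le d_i$, and substitute $x_i=t^{-r}u$. Then (5) becomes

$$
\begin{aligned}
u_k&=t^{r-k}q_{i,k} &&(k\le r),\\
t^{k-r}u_k&=q_{i,k} &&(k>r),\\
t^{k+r}x_{j,k}&=q_{j,k}\big|_{X_i=(t^r,u)} &&(j\ne i).
\end{aligned}
$$

At $t=0$, the first line says that $u_k=0$ for $k<r$ and $u_r=q_{i,r}$. Where $u_r\ne0$, put $v_k=u_k/u_r$ for $k>r$. The other two lines then form a product system in $v$ and $(x_j)_{j\ne i}$, in general position and of format $\mathbf d-re_i$. As above, it has $E(\mathbf d-re_i)$ real nondegenerate solutions.

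At each of these, $q_{i,r}\ne0$ by general position, so $u_r$ is determined and nonzero. The full Jacobian is block triangular for the three groups of variables $(u_k)_{k<r}$, then $(v,(x_j)_{j\ne i})$, then $u_r$. Its diagonal blocks are invertible. Hence these solutions also persist for small $t>0$, with $\|x_i\|$ of exact order $t^{-r}$ and all other blocks bounded.

Different families have different growth as $t\to0$. So (5) has $N(\mathbf d)$ distinct real nondegenerate solutions for small $t>0$. They persist in a neighborhood of this game. Removing the exceptional set of part 1 from that neighborhood proves part 3. ∎

### A.2 Existence and membership in PPA

We use the graph from Freund and Todd's proof of Tucker's lemma [19], as presented in [20]. That proof pairs boundary simplices by the antipodal map. We instead negate two players, chosen according to the simplex.

*Proof of Theorem 5.* **Step 1: removing the constant coordinate of large players.** Put $K=\lceil2nB/\varepsilon\rceil$ and $M=B(2K+1)^{n-1}\le B(6nB/\varepsilon)^{n-1}$. Define

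$$
\tau(x_j)=\min\{1,\max\{0,2-\|x_j\|/K\}\},\qquad \tilde X_j=(\tau(x_j),x_j),\qquad g_i(x)=P_i\bigotimes_{j\ne i}\tilde X_j-x_i .
$$

We have $\|\tilde X_j\|=\|X_j\|$ and $\|\tilde X_j-X_j\|\le\|X_j\|/K$. Replacing the factors one at a time gives

$$
\|g_i(x)-(p_i(x)-x_i)\|\le\frac{(n-1)B}{K}\prod_{j\ne i}\|X_j\|\le\frac\varepsilon2\prod_{j\ne i}\|X_j\| .
$$

Since $\|X_j\|\ge1$, every $x$ with $\|g(x)\|\le\varepsilon/2$ is an $\varepsilon$-equilibrium.

**Step 2: labels.** On $[-M,M]^d$, the map $g$ is Lipschitz with constant $nBM^{n-2}$. Let $h=1/\lceil nBM^{n-2}/\varepsilon\rceil$. Take the Kuhn triangulation of $[0,M]^d$ with grid width $h$, and reflect it in the coordinate hyperplanes. Call a simplex *terminal* if one of its vertices has $\|g\|\le\varepsilon/2$.

Number all coordinates $1,\dots,d$. Give a vertex $v$ the label $\pm l$, where $l$ is the first index that maximizes $|g_l(v)|$ and the sign is that of $g_l(v)$. Zero counts as positive. If two vertices $v,v'$ of a simplex have opposite labels, then

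$$
\|g(v)\|+\|g(v')\|\le\|g(v)-g(v')\|\le\varepsilon,
$$

so the simplex is terminal.

**Step 3: the graph.** For a nonempty simplex $\sigma$, let $\operatorname{lab}(\sigma)$ be its set of labels. Let $\operatorname{sg}(\sigma)$ be the set of signed indices $\pm l$ such that $\pm x_l>0$ on its relative interior. The nodes of the graph are the simplices with $\operatorname{sg}(\sigma)\subseteq\operatorname{lab}(\sigma)$. Join $\sigma$ to $\sigma'$ if $\sigma$ is a facet of $\sigma'$ and $\operatorname{lab}(\sigma)=\operatorname{sg}(\sigma')$. In that case both are nodes.

Let $\sigma$ be a node with $k=|\operatorname{sg}(\sigma)|$. It lies in the $k$-dimensional box determined by its signs and has at least $k$ vertices. There are three cases.

- Suppose $\dim\sigma=k-1$. Its neighbors are the $k$-simplices of that box that contain it. There are two, unless $\sigma$ lies in the boundary of $[-M,M]^d$, in which case there is one.
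- Suppose $\dim\sigma=k$ and a label is repeated. Its neighbors are the two facets that carry all $k$ labels.
- Suppose $\dim\sigma=k$ and there is an extra label $\ell\notin\operatorname{sg}(\sigma)$. Unless $\sigma=\{0\}$, one neighbor is the facet that omits this label. If $-\ell\notin\operatorname{sg}(\sigma)$, another is the unique simplex with signs $\operatorname{sg}(\sigma)\cup\{\ell\}$ that has $\sigma$ as a facet. If $-\ell\in\operatorname{sg}(\sigma)$, then $\sigma$ is terminal.

So $\{0\}$ is a leaf. Every other leaf is terminal or is a boundary simplex of the first case.

**Step 4: pairing the boundary leaves.** Let $\sigma$ be a nonterminal boundary leaf. It lies in a face $\pm x_l=M$, where the coordinate $l$ belongs to some player $i$. One of its vertices $v$ has the label $\pm l$, so $\pm g_l(v)\ge0$. At $v$ we therefore have

$$
B\prod_{j\ne i}\|X_j\|\ \ge\ \Big\|P_i\bigotimes_{j\ne i}\tilde X_j\Big\|\ \ge\ M .
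$$

Hence $\|v_j\|\ge2K+1$ for some player $j\ne i$. Since $h\le1$, at least two players have norm at least $2K$ at every vertex of $\sigma$.

Let $a,b$ be the first two such players, and let $R$ negate their blocks. At the vertices of $\sigma$ we have $\tilde X_a=(0,x_a)$ and $\tilde X_b=(0,x_b)$, and $R$ negates both. So $g_a$ and $g_b$ change sign. In every other block of $g$ the two signs cancel. Thus $g(Rv)=Rg(v)$ at each vertex $v$ of $\sigma$.

As $g(v)\ne0$, the labels transform in the same way as the signs. Therefore $R\sigma$ is a nonterminal boundary leaf with the same pair $a,b$. It differs from $\sigma$ because its signs in block $a$ differ. Add an edge between $\sigma$ and $R\sigma$.

The resulting graph has maximum degree two, and every leaf other than $\{0\}$ is terminal. Such a leaf exists because the number of leaves is even. The numbers $M$ and $1/h$ have polynomial bit length. Labels, reflections and pivots in the Kuhn triangulation are computable in polynomial time. This gives membership in PPA. ∎

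### A.3 PPA-hardness

We reduce from consensus halving.

**Theorem 9 ([15, Theorem 1.2]).** *The following problem is PPA-complete. Given $m$ probability measures on $[0,1]$ with piecewise constant densities, use at most $m$ cuts to divide $[0,1]$ into a positive and a negative part whose masses differ by at most $1/10$ under every measure.*

The next lemma lets the last player store products of the others' strategies, in the spirit of universality constructions for finite games [21]. Its error bound is homogeneous, so it also controls $\varepsilon$-equilibria of very large norm.

**Lemma 10.** *Fix $n\ge3$ and a rational $0<\gamma\le1$. For $i<n$, let $F_i(X_1,\dots,X_{n-1})\in\mathbb R^{d_i}$ be a polynomial map with rational coefficients, homogeneous of degree one in $X_i$ and of degree two in each other $X_j$. Let $f_i(x)$ be its value at $X_j=(1,x_j)$, and assume that $C_i=\nabla_{x_i}f_i(0)$ is invertible. Let $B\ge1$ bound $\|C_i\|$, $\|C_i^{-1}\|$, and the sum of the absolute values of the coefficients of each component of $F_i$.*

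*Then one can construct in polynomial time an $n$-player game (1) with $\|P_i\|\le B^2/\gamma$ and $\|\nabla p(0)\|_2=\gamma$ such that, for $\varepsilon\le1$, every $\varepsilon$-equilibrium satisfies*

$$
\|F_i(X)\|\le\frac{3B^3\varepsilon}{\gamma}\,\|X_i\|\prod_{j<n,\ j\ne i}\|X_j\|^2\qquad(i<n). \tag{6}
$$

*Proof.* Write $z=x_n$ and set $p_n=\gamma\bigotimes_{j<n}X_j$. Thus $z$ has one coordinate $z_\mu$ for each monomial $\mu$ of degree at most one in each of $x_1,\dots,x_{n-1}$, including $\mu=1$.

For $i<n$, let $\phi_i=x_i-C_i^{-1}f_i$. The terms that are linear in $x_i$ alone cancel. So every nonconstant monomial of $\phi_i$ involves another player, and each component has absolute coefficient sum at most $B^2$. Factor each nonconstant monomial as $\mu\mu'$, where $\mu'$ takes one variable from each player $j\ne i$ that occurs in it. Define $p_i$ by replacing $\mu\mu'$ with $z_\mu\mu'/\gamma$ and keeping the constant term.

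Then $p_i$ has the form required in (1) and has no linear terms. The only nonzero block of $\nabla p(0)$ comes from $p_n$, and it is $\gamma$ times an isometric embedding.

Let $w=\prod_{j<n}\|X_j\|$ and $w_i=w/\|X_i\|$. At an $\varepsilon$-equilibrium we have $|z_\mu-\gamma\mu|\le\varepsilon w$, so $\|X_n\|\le2w$. Also $|\mu'|\le w_i$. Hence

$$
\|C_i^{-1}f_i\|\le\|x_i-p_i\|+\|p_i-\phi_i\|\le2\varepsilon ww_i+B^2\frac\varepsilon\gamma ww_i\le\frac{3B^2\varepsilon}\gamma ww_i .
$$

Multiplying by $\|C_i\|\le B$ gives (6). ∎

*Proof of Theorem 6.* Membership is Theorem 5. We prove hardness first for $n=3$. The second player will describe the cuts, and the first will evaluate the measures.

**Step 1: cuts as points of a sphere.** Let $\Phi_1,\dots,\Phi_m$ be the distribution functions of an instance of Theorem 9. Reparametrize $[0,1]$ by their average. This collapses only intervals that all measures ignore, and cuts can be pulled back in polynomial time. Afterwards each $\Phi_a$ is piecewise linear and $m$-Lipschitz.

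We use the standard encoding of cuts [20]. For $Y=(Y_0,\dots,Y_m)$, let $c_k(Y)=Y_0^2+\dots+Y_k^2$ and $c_{-1}=0$. When $|Y|=1$, give the interval $[c_{k-1},c_k]$ the sign of $Y_k$. The discrepancy of measure $a$ is

$$
\operatorname{disc}_a(Y)=\sum_{k=0}^m\operatorname{sgn}(Y_k)\big(\Phi_a(c_k)-\Phi_a(c_{k-1})\big).
$$

Put $\rho=1/(10m)$ and $\psi(s)=\max(s,\rho^2)^{-1/2}$. If $|Y_k|\ge\rho$, then $Y_k\psi(Y_k^2)=\operatorname{sgn}(Y_k)$. Otherwise the two differ by at most one, and the $k$-th interval has mass at most $m\rho^2$. Therefore

$$
\Big|\operatorname{disc}_a(Y)-\sum_kY_k\,\psi(Y_k^2)\big(\Phi_a(c_k)-\Phi_a(c_{k-1})\big)\Big|\le(m+1)m\rho^2\le\frac1{50}. \tag{7}
$$

**Step 2: the equations.** Call the pairs $(\psi,Y_k^2)$ for $0\le k\le m$, and $(\Phi_a,c_k)$ for $1\le a\le m$ and $-1\le k\le m$, *gates*. In each gate $(\varphi,c)$, the function $\varphi:[0,1]\to[0,10m]$ is $500m^3$-Lipschitz, and the quadratic form satisfies $0\le c(Y)\le|Y|^2$. Set

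$$
\delta=\frac1{2000m^2},\qquad T=\Big(\frac{250m^3}{\delta}\Big)^2,\qquad\beta=\frac{\delta}{20m(T+1)} .
$$

For each gate, choose rationals $\varphi_r\in[0,10m]$ within $\delta$ of $\varphi(r/T)$, for $0\le r\le T$.

The second player has homogeneous coordinates $Y$. The first has homogeneous coordinates $X=(X_0,x)$. Here $x$ consists of one variable $x_*$ and, for each gate, an array $x_{t,r}$ with $t,r\ge0$ and $t+r\le T$. The components of $F_1$, one for each variable, are

$$
\begin{gathered}
|Y|^2(x_*-X_0),\qquad |Y|^2(x_{0,r}-\varphi_rX_0),\\
|Y|^2x_{t,r}-\big(|Y|^2-c(Y)\big)x_{t-1,r}-c(Y)\,x_{t-1,r+1}\qquad(t\ge1).
\end{gathered}
$$

This is de Casteljau's recursion, and we call $x_{T,0}$ the output of the gate. Let $u_k$ be the output of $(\psi,Y_k^2)$ and $v_{a,k}$ the output of $(\Phi_a,c_k)$. The components of $F_2$ are

$$
F_{2,a}=\sum_{k=0}^mY_k\,u_k\,(v_{a,k}-v_{a,k-1})+X_0(X_0-x_*)\,Y_a,\qquad a=1,\dots,m .
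$$

These maps have the degrees required by Lemma 10. The last term of $F_2$ ensures that $C_2=I$.

For $X_0=1$ and $|Y|=1$, we can write $F_1=(I-\Pi(Y))(x-\bar x)$. Here $\Pi(Y)$ is nonnegative with row sums at most one, $\Pi(Y)^{T+1}=0$, and $\bar x=\bar x(Y)$ is the exact solution of the recursion. Hence

$$
\|(I-\Pi(Y))^{-1}\|\le T+1. \tag{8}
$$

Taking $Y=e_0$ shows that $\|C_1\|\le2$ and $\|C_1^{-1}\|\le T+1$. So Lemma 10 applies with $B$ polynomial in $m$. Choose $\varepsilon=\beta\gamma/(3B^3)$. The resulting game has polynomial size and satisfies the restrictions in the theorem.

**Step 3: decoding.** Take any $\varepsilon$-equilibrium, so that $X_0=1$. Since (6) is homogeneous, we may rescale $Y$ to have $|Y|=1$. Then

$$
\|F_1\|\le\beta\|X\|,\qquad\|F_2\|\le\beta\|X\|^2 .
$$

All entries of $\bar x$ lie in $[0,10m]$. By (8),

$$
\|x-\bar x\|\le\frac{\delta}{20m}\big(10m+\|x-\bar x\|\big).
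$$

Thus $\|x-\bar x\|\le\delta$ and $\|X\|\le11m$. In particular $|1-x_*|\le\delta$ and $\|F_2\|\le121m^2\beta\le\delta$.

In $\bar x$, the output of a gate is $\sum_r\varphi_r\binom Trc^r(1-c)^{T-r}$. A binomial proportion has standard deviation at most $1/(2\sqrt T)$. So this output is within $\delta+250m^3/\sqrt T=2\delta$ of $\varphi(c)$, and the output in $x$ is within $3\delta$. Consequently

$$
\Big|u_k(v_{a,k}-v_{a,k-1})-\psi(Y_k^2)\big(\Phi_a(c_k)-\Phi_a(c_{k-1})\big)\Big|\le11m\cdot6\delta+3\delta\le69m\delta .
$$

Using $\sum_k|Y_k|\le2m$ and (7), we obtain

$$
|\operatorname{disc}_a(Y)|\le\frac1{50}+138m^2\delta+2\delta<\frac1{10}\qquad\text{for all }a .
$$

In terms of the original rational vector $Y=(1,x_2)$, the cuts are the rationals $c_k(Y)/|Y|^2$. They solve the consensus halving instance.

**Step 4: more players.** For $n>3$, add scalar players $3,\dots,n-1$ with $F_j=x_j\prod_{l<n,\,l\ne j}|X_l|^2$. Multiply $F_1$ and $F_2$ by $\prod_{3\le j<n}|X_j|^2$. Then $C_1$ and $C_2$ are unchanged, $C_j=1$ for the new players, and $B$ stays polynomial. Since $\|X_j\|\le|X_j|$, the new factors can be divided out of (6). Step 3 then applies unchanged. ∎

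### A.4 Truncation at triples

*Proof of Proposition 7.* Let $V$ be the vector space of quadruples $G=(G_1,\dots,G_4)$ of real quadratic forms in $(t,x_1,\dots,x_4)$ with no $x_i^2$ terms. These are the quadruples that vanish at the four coordinate points $e_1,\dots,e_4$ of the hyperplane $t=0$ in $\mathbb{RP}^4$. Homogenizing the equations $x_i-p_i(x)=0$ identifies the games in the proposition with an affine subspace of $V$.

Let $U\subset V$ consist of the quadruples whose only real common zeros are $e_1,\dots,e_4$, all nondegenerate. A game in $U$ has no Nash equilibrium. The set $U$ is open, by the inverse function theorem near the $e_i$ and by compactness away from them. It is also preserved when the four equations are replaced by invertible linear combinations. It remains to show that $U$ contains a game.

First, $U$ is nonempty. Regard $\zeta^2=1$ and $\omega^2=\zeta$ as four real quadratic equations on $\mathbb C^2=\mathbb R^4$. They have no real zero at infinity. Their zeros are $(1,\pm1)$ and $(-1,\pm\mathrm i)$, which are nondegenerate and affinely independent over $\mathbb R$. A real projective transformation moves these points to $e_1,\dots,e_4$.

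Next, fix $G\in V$ and $i$. Consider the $4\times3$ matrix of coefficients of the monomials $x_ix_j$, $j\ne i$, in $G_1,\dots,G_4$. Let $c_i(G)\in\mathbb R^4$ be its vector of signed maximal minors. Then the combination $c_i(G)\cdot G$ contains $x_i$ only through a term $\alpha_i(G)\,tx_i$. Consider the polynomial

$$
\det\big(c_1(G),\dots,c_4(G)\big)\prod_i\alpha_i(G)
$$

on $V$. It is not identically zero. Indeed, for $G_i=tx_i-\sum_{j<k,\ j,k\ne i}x_jx_k$, the vector $c_i$ is $\pm2$ times the $i$-th coordinate vector and $\alpha_i=\pm2$.

This polynomial is therefore nonzero at some $G$ in the open set $U$. The quadruple $\big(c_i(G)\cdot G/\alpha_i(G)\big)_{i=1}^4$ is then a game, and it lies in $U$. ∎
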